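# Large deviations of downtime and failures in an unreliable $M/G/1$ retrial queue with two-way communication and non-arithmetic retrial times

Claude

*Autonomous unpublished manuscript*

**Abstract** The availability and failure frequency of the unreliable $M/G/1$ retrial queue with two-way communication are known not to depend on the rate of the exponential retrials. This paper asks whether rare reliability events are equally insensitive to the way customers retry. Each customer in orbit retries independently, at intervals with a general distribution $G$. The system starts empty, service and repair times have finite means, and those of outgoing calls have tails with positive (possibly infinite) exponential decay rates. For every non-arithmetic $G$, with no moment condition, we prove a full large deviation principle for the accumulated downtime and the number of failures. The rate function is explicit and is the same for all such $G$, as is the decay rate of the reliability function. The restriction on $G$ is sharp. For every arithmetic $G$, such as a constant retrial time, there are system parameters with incoming load below one for which both formulas fail, because outgoing calls can lock in phase with the retrials.

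**Keywords** Retrial queue · General retrial times · Server breakdown · Two-way communication · Interval availability · Large deviations

**Mathematics Subject Classification** 60K25 · 60F10 · 90B25

## 1 Introduction

An operator in a blended call center answers incoming calls and places outgoing calls in the gaps between them. Customers who find the line engaged try again later, and the equipment may fail during a call of either kind. Service agreements for such systems concern the downtime accumulated over a reporting period, so the chance of a large deviation from the mean matters as well as the mean itself. The way customers retry, however, is usually unknown to the provider.

Artalejo and Phung-Duc (2013) analyzed the $M/G/1$ retrial queue with two-way communication. Retrial queues with breakdowns were studied by Kulkarni and Choi (1990), and Wang et al. (2001) obtained the availability, the failure frequency and the transform of the reliability function when all calls are incoming. Senthil Kumar et al. (2015) combined the two features. All these works assume exponential retrial times. In the last of them, the retrial rate enters the mean orbit size but is absent from the availability $P_a$ and the failure frequency $P_f$.

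Much less is known when each customer retries according to a general distribution; see the survey of Phung-Duc (2019). Liang and Kulkarni (1993) studied stability, and Yang et al. (1994) developed an approximation. Exact analyses such as that of Gómez-Corral (1999) let only the head of the orbit retry. Interval availability has been studied since Takács (1957), and large deviation principles are available for renewal and renewal-reward processes (Glynn and Whitt 1994; Lefevere et al. 2011; Zamparo 2023). These principles require the law of a regeneration cycle, which is not known for general retrial times. We are not aware of a large deviation principle for the downtime of a retrial queue, even with exponential retrials.

The goal of this paper is to find out whether the insensitivity of $P_a$ and $P_f$ extends from means to large deviations. There is reason for doubt, since an unusually reliable period could be produced by keeping incoming calls in the orbit. We consider a system that starts empty and whose outgoing service and repair times satisfy the tail condition (1) below. Theorem 1 gives the joint rate function of downtime and failures for every non-arithmetic retrial distribution, and it does not depend on that distribution. Theorem 2 shows that every arithmetic distribution violates the formula for suitable parameters.

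The main step, Proposition 1, shows that a server that keeps falling idle cannot avoid its orbit, except with superexponentially small probability. It rests on a quantitative form of the theorem of Choquet and Deny (1960), derived from the quadratic identity familiar from martingale proofs of that theorem. The remaining tools, exponential tilting and convex duality, are standard (Dembo and Zeitouni 1998).

Sect. 2 describes the model and Sect. 3 proves the large deviation principle. Sect. 4 derives the reliability indices and treats arithmetic retrial times. Sect. 5 gives examples, and Sect. 6 concludes.

## 2 System model formulation

Incoming calls arrive at a single server in a Poisson process of rate $\lambda>0$. When idle, the server starts an outgoing call at rate $\alpha>0$. The index $i=1$ refers to incoming calls and $i=2$ to outgoing calls. A call of type $i$ needs a service time $S_i>0$, during which the server fails at rate $\beta_i\ge0$. Each failure is followed by a repair distributed as $R_i$, after which the service resumes. At time $0$ the orbit is empty and the server is idle.

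The means $\mu_{i,1}=\mathrm E S_i$ and $\gamma_{i,1}=\mathrm E R_i$ are finite. The transforms $\tilde S_i(u)=\mathrm E e^{-uS_i}$ and $\tilde R_i(u)=\mathrm E e^{-uR_i}$ are defined for all real $u$ and may be infinite. Throughout, we assume that the limits

$$
\tau_S=\lim_{t\to\infty}\frac{-\log \mathrm P(S_2>t)}{t},\qquad \tau_R=\lim_{t\to\infty}\frac{-\log \mathrm P(R_2>t)}{t}\qquad\text{exist in }(0,\infty]. \tag{1}
$$

This holds for phase-type, gamma and bounded distributions.

A call arriving at time $t$ receives a *schedule* $t+X_0<t+X_1<\cdots$. Here $(X_n)$ is its own random walk, with $X_0=0$ and step distribution $G$ on $(0,\infty)$. The call enters service at the first scheduled time at which the server is idle. The distribution $G$ is *arithmetic* if it is concentrated on $\{d,2d,\dots\}$ for some $d>0$. Exponential $G$ gives the model of Senthil Kumar et al. (2015).

Let $D(T)$ be the time spent under repair in $[0,T]$, let $F(T)$ be the number of failures, and put $Y(T)=(D(T),F(T))$. The interval availability is $1-D(T)/T$, and the reliability function is $\mathcal R(T)=\mathrm P(F(T)=0)$.

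The *record* of a type-$i$ service consists of its duration $B_i$, repairs included, and the path $Y_i(t)$, $0\le t\le B_i$, of its downtime and failure count. We write $P_i$ for the law of the record and $Y_i=Y_i(B_i)$. The loads are $\sigma_1=\lambda\mathrm EB_1$ and $\sigma_2=\alpha\mathrm EB_2$, where $\mathrm EB_i=\mu_{i,1}(1+\beta_i\gamma_{i,1})$.

The system is built from independent inputs:

- the arrival process, marked with the schedules;
- two i.i.d. sequences of records, one for each type, used in order of service;
- i.i.d. exponential variables $\xi_1,\xi_2,\dots$ of rate $\alpha$, where the $k$th outgoing call starts when the total idle time reaches $\xi_1+\dots+\xi_k$.

Let $\theta=(\theta_1,\theta_2)\in\mathbb R^2$. We also allow the point $\theta^0=(0,-\infty)$, at which $e^{\theta\cdot Y}$ is the indicator that no failure occurs. Conditioning on $S_i$ gives, with $0\cdot\infty=0$,

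$$
\phi_i(u):=\mathrm E\,e^{\theta\cdot Y_i-uB_i}=\tilde S_i(h_i(u)),\qquad h_i(u)=u+\beta_i-\beta_ie^{\theta_2}\tilde R_i(u-\theta_1). \tag{2}
$$

Each $\phi_i$ is positive, convex and nonincreasing, and tends to $0$ as $u\to\infty$. Put $\psi(u)=u+\lambda(\phi_1(u)-1)$ and define

$$
\begin{aligned}
\Lambda_1(\theta)&=\inf\{\psi(u):\ \alpha\phi_2(u)\le\alpha+u\},\\
\Lambda_2(\theta)&=\inf\{u+\lambda(\phi_1(u)-1)^+:\ u\in\mathbb R\},\\
\Lambda_3(\theta)&=\inf\{u:\ \phi_2(u)<\infty\},\\
\Lambda(\theta)&=\max\{\Lambda_1(\theta),\Lambda_2(\theta),\Lambda_3(\theta)\}.
\end{aligned} \tag{3}
$$

The function $\Lambda$ is finite and does not involve $G$. Its three terms correspond to serving essentially all arrivals, to being continuously busy with incoming calls, and to being held by one very long outgoing call.

## 3 Large deviation principle

In this section, we identify the exponential rates of the downtime and the failure count. No stability condition is needed.

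**Theorem 1** *Assume (1) and let $G$ be non-arithmetic. For every $\theta\in\mathbb R^2\cup\{\theta^0\}$,*

$$
\lim_{T\to\infty}\frac1T\log\mathrm E\,e^{\theta\cdot Y(T)}=\Lambda(\theta). \tag{4}
$$

*Moreover, $Y(T)/T$ satisfies the large deviation principle with speed $T$ and good rate function*

$$
\Lambda^*(y)=\sup_{\theta\in\mathbb R^2}\{\theta\cdot y-\Lambda(\theta)\}.
$$

The proof takes up the rest of the section. Since $\Lambda$ can have corners (Sect. 5), the lower bound is proved directly. We write $|\cdot|$ for Lebesgue measure, and $o_\varepsilon(1)$ for a quantity independent of $T$ that tends to $0$ with $\varepsilon$.

### 3.1 Calls that miss the idle periods

**Lemma 1** *Let $G$ be non-arithmetic and let $\delta,K,\eta>0$. The following holds for all large $L$. If $A\subset[0,L]$ is a finite union of open intervals of length $\delta$, and $A^K$ is the set of points of $[0,L]$ within distance $K$ of $A$, then*

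$$
\int_{A^K}q(t)\,dt\le\eta L,\qquad\text{where } q(t)=\mathrm P(t+X_n\notin A\text{ for all }n\ge0).
$$

*Proof* We have $q=0$ on $A$, and $q(t)=\mathrm Eq(t+X_1)$ for all other real $t$. In both cases

$$
\mathrm E\,[q(t+X_1)-q(t)]^2=\mathrm E\,q(t+X_1)^2-q(t)^2 .
$$

Since $0\le q\le1$, integration over any interval $J$ gives

$$
\int_J\mathrm E\,[q(t+X_1)-q(t)]^2\,dt\le\mathrm E\min(X_1,|J|). \tag{5}
$$

Let $(V_k)$ be a random walk from $0$ whose step is distributed as $X_1$, as $-X_1$ or as $0$, each with probability $1/3$. The support of $G$ generates a dense subgroup of $\mathbb R$. Hence every open interval has positive probability under $V_n$ for all large $n$.

There are finitely many open intervals such that each interval of length $\delta$ in $[-K-\delta,K+\delta]$ contains one of them. We can therefore choose $n$, $b$ and $p>0$, independent of $A$ and $L$, such that

$$
\mathrm P\Big(t+V_n\in A,\ \max_{k\le n}|V_k|\le b\Big)\ge p\qquad\text{for all }t\in A^K .
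$$

As $q$ vanishes on $A$, the Cauchy–Schwarz inequality gives, for $t\in A^K$,

$$
p\,q(t)^2\le n\sum_{k=1}^n\mathrm E\Big[\big(q(t+V_k)-q(t+V_{k-1})\big)^2;\ |V_{k-1}|\le b,\ |V_k|\le b\Big].
$$

Integrate over $t$, and substitute $t'=t+\min(V_{k-1},V_k)\in[-b,L+b]$ in the $k$th term. By (5),

$$
\int_{A^K}q(t)^2\,dt\le\frac{n^2}{p}\,\mathrm E\min(X_1,L+2b)=o(L),
$$

uniformly in $A$. A second application of the Cauchy–Schwarz inequality completes the proof. $\square$

The idle periods depend on the schedules, so Lemma 1 does not apply to them directly. It is strong enough, however, to survive a union bound over all possible idle patterns.

**Proposition 1** *Let $G$ be non-arithmetic. For every $M>0$ there is a constant $C$ such that, for every $\varepsilon\in(0,1)$ and all large $T$, the following holds outside an event of probability at most $e^{-MT}$.*

*At most $CT$ calls arrive or are dialed in $[0,T]$. There are at most $\varepsilon T$ disjoint random intervals in $[0,T]$, called windows, with integer endpoints and lengths bounded independently of $T$, whose union $Z$ has these properties:*

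*(a) all but at most $\varepsilon T$ of the calls arriving in $Z$ enter service in the window in which they arrived;*

*(b) in $[0,T]\setminus Z$, the server is idle for at most $\varepsilon T$ time units and starts at most $\varepsilon T$ outgoing calls.*

*Proof* We discard three events, each of probability at most $e^{-(M+1)T}$ for large $T$.

First, the number of arrivals and outgoing calls is dominated by a Poisson variable of mean $(\lambda+\alpha)T$. For a large $C$, discard the event that it exceeds $CT$. There are then at most $CT+1$ idle periods.

Second, given the past, an idle period ends in an outgoing call within time $2\delta$ with probability at most $2\alpha\delta$. The probability that this happens at least $\varepsilon T/2$ times among the first $CT+1$ idle periods is at most $2^{CT+1}(2\alpha\delta)^{\varepsilon T/2}$. Choose $\delta\le\varepsilon/(4C)$, with $1/\delta$ an integer, so small that this event can be discarded.

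Third, let $j_0=\lceil 2C/\varepsilon\rceil$, and let $\eta>0$ be specified below. Choose integers $L_1\ge4/\varepsilon$ and $L_2,\dots,L_{j_0+1}$ such that $L_{j+1}$ is a multiple of $L_j$ and Lemma 1 holds with $K=L_j$ and $L=L_{j+1}$. Let $T'$ be the largest multiple of $L_{j_0+1}$ not exceeding $T$. Within $[0,T']$, call the intervals $(k\delta,(k+1)\delta)$ *cells* and the intervals $[kL_j,(k+1)L_j)$ *$j$-blocks*.

For a deterministic union $A$ of cells, let $Z_j(A)$ be the union of the $j$-blocks that meet $A$. Say that a call is *$(A,j)$-bad* if it arrives in $Z_j(A)$ and its schedule misses the part of $A$ lying in its own $(j+1)$-block. The number of such calls is Poisson. By Lemma 1, applied in each $(j+1)$-block, its mean is at most $\lambda\eta T$. The probability that this number exceeds $\varepsilon T/2$ for some $A$ and some $j\le j_0$ is thus at most

$$
j_0\,2^{T/\delta}\,(2e\lambda\eta/\varepsilon)^{\varepsilon T/2}.
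$$

Choose $\eta$ so small that this event can be discarded as well.

Now let $A$ be the union of the cells throughout which the server is idle. A waiting call cannot have a scheduled time in $A$, because it would seize the server. So a call that arrives in $Z_j(A)$ and is not $(A,j)$-bad enters service in its own $(j+1)$-block.

The sets $Z_j(A)$ increase with $j$. Hence, for some $j\le j_0$, the difference $Z_{j+1}(A)\setminus Z_j(A)$ contains at most $CT/j_0\le\varepsilon T/2$ arrivals. Take the $(j+1)$-blocks of $Z=Z_{j+1}(A)$ as windows. There are at most $\varepsilon T/4$ of them, and (a) holds.

Since $A\subset Z$, the idle time outside $Z$ is at most $2\delta(CT+1)+L_{j_0+1}\le\varepsilon T$. Finally, consider an outgoing call that starts in $[0,T']\setminus Z$ after an idle period of length at least $2\delta$. That period contains a cell of $A$, so its closure contains the right endpoint of a window. There are at most $\varepsilon T/4$ such calls. Only $O(1)$ calls in $(T',T]$ follow an idle period that long, and fewer than $\varepsilon T/2$ calls in all follow a shorter one. This proves (b). $\square$

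### 3.2 Upper bound

**Lemma 2** *If $G$ is non-arithmetic, then $\limsup T^{-1}\log\mathrm Ee^{\theta\cdot Y(T)}\le\Lambda(\theta)$ for $\theta\in\mathbb R^2\cup\{\theta^0\}$.*

*Proof* Fix $s>\Lambda(\theta)$. Since $s>\Lambda_1$, there is a $u$ with $\psi(u)\le s$ and $\alpha\phi_2(u)\le\alpha+u$. In particular $\alpha+u>0$.

Put $\bar u=\min(u,s)$. Since $s>\Lambda_2$, some $u'\le s$ has $\psi(u')\le s$, and convexity gives $\psi(\bar u)\le s$. Since $s>\Lambda_3$, we also have $\phi_2(\bar u)<\infty$. With

$$
z=1+\frac{s-u}{\lambda},\qquad \bar z=1+\frac{s-\bar u}{\lambda}=\max(z,1),
$$

these facts read

$$
0<\phi_1(u)\le z,\qquad\phi_1(\bar u)\le\bar z,\qquad \mathrm Ee^{-u\xi_1}\,\phi_2(u)\le1,\qquad\phi_2(\bar u)<\infty. \tag{6}
$$

We first control an unfinished service. For a type-$i$ record put $\zeta(t)=e^{\theta\cdot Y_i(t)-\bar ut}$ and $\Sigma=\sup_{t\le B_i}\zeta(t)\ge1$. Conditioning on the working time received so far gives

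$$
\mathrm E\int_0^{B_i}\zeta(t)\,dt=\Big(1+\beta_ie^{\theta_2}\int_0^\infty e^{(\theta_1-\bar u)r}\,\mathrm P(R_i>r)\,dr\Big)\int_0^\infty e^{-h_i(\bar u)x}\,\mathrm P(S_i>x)\,dx .
$$

This is finite, because $\phi_i(\bar u)$ and the means are finite. Between failures $|\zeta'|\le(|\theta_1|+|\bar u|)\zeta$, and failures multiply $\zeta$ by $e^{\theta_2}$ at rate at most $\beta_i$. So the total variation of $\zeta$ has finite mean, and $\mathrm E\Sigma<\infty$.

We have $D(T)\le T$, and $F(T)$ is dominated by a Poisson variable of mean $T\max_i\beta_i$. Thus $\mathrm Ee^{2\theta\cdot Y(T)}\le e^{O(T)}$. By the Cauchy–Schwarz inequality, the exceptional event of Proposition 1 contributes at most $e^{sT}$ to $\mathrm Ee^{\theta\cdot Y(T)}$ if $M$ is large. Fix such an $M$ and work outside that event.

Write $Z^c=[0,T]\setminus Z$, and let $a(U)$ be the number of arrivals in a set $U$. A service begun in $[0,T]$ is *covered* if it starts and finishes within one window, and *uncovered* otherwise. Let $n$ and $\bar n$ count the covered and uncovered incoming services.

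Each window contains the start of at most one uncovered service, so (a) gives $n\ge a(Z)-2\varepsilon T$. Also $n+\bar n\le a([0,T])$. Therefore

$$
z^{a(Z)-n}\,\bar z^{\,a(Z^c)-\bar n}=\bar z^{\,a([0,T])-n-\bar n}\,(z/\bar z)^{a(Z)-n}\ge(z/\bar z)^{2\varepsilon T}. \tag{7}
$$

Let $I$ be the total idle time, and count an unfinished service with its elapsed duration. By (b) and $u\ge\bar u$,

$$
\begin{aligned}
sT-\lambda(z-1)|Z|-\lambda(\bar z-1)|Z^c|&=u|Z|+\bar u|Z^c|\\
&\ge uI+u\sum_{\text{covered}}B+\bar u\sum_{\text{uncovered}}B-(u-\bar u)\varepsilon T .
\end{aligned} \tag{8}
$$

Let $k_i$ be the number of completed type-$i$ services. Then $0\le I-\xi_1-\dots-\xi_{k_2}\le\xi_{k_2+1}$. Combining (7) and (8), we obtain

$$
e^{\theta\cdot Y(T)-sT}\le e^{O(\varepsilon T)}\,\Pi_0\,\Pi_1\,\Pi_2\,\Pi_3, \tag{9}
$$

with the following factors.

- $\Pi_0=z^{a(Z)}\bar z^{\,a(Z^c)}e^{-\lambda(z-1)|Z|-\lambda(\bar z-1)|Z^c|}$.
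- $\Pi_1$ is a product over the first $k_1$ incoming records. A covered record contributes $z^{-1}e^{\theta\cdot Y-uB}$, and an uncovered one $\bar z^{-1}e^{\theta\cdot Y-\bar uB}$.
- $\Pi_2$ is a product over the first $k_2$ outgoing records. The $k$th contributes $e^{-u\xi_k}e^{\theta\cdot Y-uB}$ if covered, and $e^{-u\xi_k}e^{\theta\cdot Y-\bar uB}$ if not.
- $\Pi_3$ is $\max(1,e^{-u\xi_{k_2+1}})$ times the values of $\Sigma$ for incoming record $k_1+1$ and outgoing record $k_2+1$.

A *configuration* specifies $Z$, $k_1$, $k_2$ and the indices of the covered records. We have $k_i\le CT$, and $Z$ has at most $2\varepsilon T$ endpoints, all integers. The covered incoming indices form at most $\varepsilon T$ runs. By (b), at most $2\varepsilon T$ outgoing records are uncovered. So there are at most $e^{o_\varepsilon(1)T}$ possible configurations.

Bound the product in (9) by its sum over these configurations. For a fixed configuration the four factors are independent. We have $\mathrm E\Pi_0=1$, and (6) gives $\mathrm E\Pi_1\le1$ and $\mathrm E\Pi_2\le e^{O(\varepsilon T)}$. The mean of $\Pi_3$ is a finite constant. The upper limit in the lemma is therefore at most $s+o_\varepsilon(1)$. Let $\varepsilon\downarrow0$ and then $s\downarrow\Lambda(\theta)$. $\square$

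### 3.3 Lower bound

Let $H$ denote relative entropy, and put $\ell(x'|x)=x'\log(x'/x)-x'+x$. We describe three kinds of *phases*. Each has a velocity $y\in\mathbb R^2$ and a cost $c\ge0$ per unit time.

An *ordinary phase* has rates $\lambda',\alpha'>0$ and record laws $Q_i\ll P_i$. Under $Q_i$, the duration, the failure count and $|\log dQ_i/dP_i|$ must be bounded. With $b_i=\mathrm E_{Q_i}B_i$, we require $\lambda'b_1\ne1$. The phase is *subcritical* if $\lambda'b_1<1$ and *supercritical* otherwise. Put

$$
n_1=\min\Big(\lambda',\frac1{b_1}\Big),\qquad \iota=\frac{1-n_1b_1}{1+\alpha'b_2},\qquad n_2=\alpha'\iota,
$$

$$
y=\sum_i n_i\mathrm E_{Q_i}Y_i,\qquad c=\ell(\lambda'|\lambda)+\iota\,\ell(\alpha'|\alpha)+\sum_in_iH(Q_i|P_i). \tag{10}
$$

A *long service* is allowed if $\tau_S<\infty$. It has a failure rate $\beta'\ge0$, with $\beta'=0$ if $\beta_2=0$. It also has a repair law $Q_R$ of mean $\gamma'$, under which the repair time and its log-density relative to the law $P_R$ of $R_2$ are bounded. Put

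$$
y=\frac{(\beta'\gamma',\ \beta')}{1+\beta'\gamma'},\qquad c=\frac{\tau_S+\ell(\beta'|\beta_2)+\beta'H(Q_R|P_R)}{1+\beta'\gamma'}. \tag{11}
$$

A *long repair* is allowed if $\tau_R<\infty$ and $\beta_2>0$. It has $y=(1,0)$ and $c=\tau_R$.

**Lemma 3** *Assume (1) and let $G$ be non-arithmetic. If $(y,c)$ is a finite convex combination of the pairs attached to phases, then for every open set $O\ni y$,*

$$
\liminf_{T\to\infty}T^{-1}\log\mathrm P(Y(T)/T\in O)\ge-c .
$$

*For a single ordinary phase whose record laws allow no failures, the same bound holds for $\mathcal R(T)$.*

*Proof* We construct a law $\mathrm Q\ll\mathrm P$ under which each phase lasts for its share of $T$, up to $o(T)$. The subcritical phases come first. All long services and long repairs are then carried out within one outgoing call. The supercritical phases come last, and the original parameters resume afterwards. The law of the schedules is never changed. If the long call is needed, we may assume that a subcritical phase is present, by an arbitrarily small change of the weights.

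An ordinary phase uses fresh independent inputs with parameters $\lambda',\alpha',Q_1,Q_2$. The long call is the first outgoing call after the subcritical phases, the last of which is prolonged until that call begins.

By (1) and $\tau_S>0$, when $\tau_S$ is finite there are intervals $(x,x+o(x)]$ of probability $e^{-\tau_Sx+o(x)}$ for $S_2$. The same is true of $R_2$, with $\tau_R$. If long services are present, condition $S_2$ to equal their total working time up to $o(T)$, and use their parameters $(\beta',Q_R)$ on consecutive stretches of working time. If long repairs are present, condition on a failure within a bounded initial working time, and on its repair lasting their total duration up to $o(T)$. By the law of large numbers, this call contributes the stated velocities to $Y$ and the stated costs to $\log d\mathrm Q/d\mathrm P$.

Under $\mathrm Q$ there are $O(T)$ calls, so $\log d\mathrm Q/d\mathrm P\le C'T$ with probability tending to one, for some constant $C'$. Apply Proposition 1 on $[0,2T]$ with $M>C'$. Its conclusions then hold with $\mathrm Q$-probability tending to one.

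Consider an ordinary phase occupying an interval $\Delta$. Write $\approx$ and $\lesssim$ for relations that hold up to $o_\varepsilon(1)T$, with $\mathrm Q$-probability tending to one. Let $U$ be either $\Delta\cap Z$ or $\Delta\setminus Z$, and let $n(U)$ count the incoming services begun in $U$. We claim that

$$
a(U)\approx\lambda'|U|,\qquad\text{time spent on incoming services in }U\approx b_1n(U). \tag{12}
$$

Indeed, $U$ consists of $O(\varepsilon T)$ intervals, and the records begun in $U$ form $O(\varepsilon T)$ runs among $O(T)$ indices. After rounding endpoints, there are $e^{o_\varepsilon(1)T}$ sets of either kind. Chernoff's bound and a union bound therefore give the laws of large numbers uniformly over them. Services that straddle endpoints contribute $O(\varepsilon T)$, since their durations are bounded. This proves (12). Property (a) and the bounded length of the windows also give

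$$
a(\Delta\cap Z)\lesssim n(\Delta\cap Z). \tag{13}
$$

In a supercritical phase, (12) and (13) yield $\lambda'b_1|\Delta\cap Z|\lesssim|\Delta\cap Z|$, so $|\Delta\cap Z|\approx0$. By (b), the idle time in $\Delta$ is negligible, and hence so is the number of outgoing calls. Incoming services fill $\Delta$, whatever the initial orbit.

In a subcritical phase, suppose inductively that the initial orbit has size $o(T)$. Then $n(\Delta)\lesssim a(\Delta)$, and (13) gives $n(\Delta\setminus Z)\lesssim a(\Delta\setminus Z)$. By (b), idle periods and outgoing services occupy only $O(\varepsilon T)$ of $\Delta\setminus Z$. Thus

$$
|\Delta\setminus Z|\approx b_1n(\Delta\setminus Z)\lesssim\lambda'b_1|\Delta\setminus Z| ,
$$

so $|\Delta\setminus Z|\approx0$ and $n(\Delta)\approx a(\Delta)\approx\lambda'|\Delta|$. Since $\varepsilon$ is arbitrary, the final orbit again has size $o(T)$. The rest of $\Delta$ is divided between idleness and outgoing services in the ratio $1:\alpha'b_2$. In particular, outgoing calls occur at a positive rate, so the prolongation before the long call lasts $o(T)$.

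In both cases the service rates are $n_1,n_2$ and the idle fraction is $\iota$. Consequently $Y(T)/T\to y$ and $T^{-1}\log d\mathrm Q/d\mathrm P\to c$ in $\mathrm Q$-probability. For any event $E$ and any $\eta>0$,

$$
\mathrm P(E)\ge e^{-(c+\eta)T}\,\mathrm Q\big(E,\ \log d\mathrm Q/d\mathrm P\le(c+\eta)T\big).
$$

This proves the first assertion. In the setting of the second, $\mathrm Q(F(T)=0)=1$. $\square$

**Lemma 4** *Assume (1). If $\theta\in\mathbb R^2$ and $s<\Lambda(\theta)$, some phase has $\theta\cdot y-c>s$. If $s<\max(\Lambda_1(\theta^0),\Lambda_2(\theta^0))$, some ordinary phase without failures has $-c>s$.*

*Proof* Suppose first that $s<\max(\Lambda_1,\Lambda_2)$. Let $\chi_K$ be the indicator that a record has duration and failure count at most $K$. Define $\phi_i^K$ and $\psi^K$ by inserting $\chi_K$ in the expectation in (2). For large $K$ the functions $\phi_i^K$ are positive and smooth, and they increase to $\phi_i$. Let $u_2$ be the unique root of $\alpha\phi_2^K(u)=\alpha+u$.

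If $s<\Lambda_1$, the compact sets $\{u:\alpha\phi_2^K(u)\le\alpha+u,\ \psi^K(u)\le s\}$ decrease to the empty set, so one of them is empty. Fix such a $K$ and let $u$ minimize $\psi^K$ on $[u_2,\infty)$. If instead $s<\Lambda_2$, argue in the same way with the sublevel sets of $u+\lambda(\phi_1^K(u)-1)^+$, and let $u$ minimize that function. At this minimizer $\phi_1^K(u)\ge1$. In both cases $\psi^K(u)>s$.

Choose

$$
\lambda'=\lambda\phi_1^K(u),\qquad\alpha'=\alpha\phi_2^K(u_2),\qquad \frac{dQ_1}{dP_1}=\frac{\chi_Ke^{\theta\cdot Y_1-uB_1}}{\phi_1^K(u)},\qquad\frac{dQ_2}{dP_2}=\frac{\chi_Ke^{\theta\cdot Y_2-u_2B_2}}{\phi_2^K(u_2)} .
$$

Then $\lambda'b_1=1-(\psi^K)'(u)$, and substitution in (10) gives

$$
\theta\cdot y-c=\psi^K(u)-(\lambda'-n_1)\log\phi_1^K(u)-(u-u_2)(1-n_1b_1). \tag{14}
$$

By the choice of $u$, one of the following holds:

- $\lambda'b_1=1$;
- $\lambda'b_1<1$ and $u=u_2$;
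- $\lambda'b_1>1$ and $\phi_1^K(u)=1$.

In each case the last two terms of (14) vanish. In the first case, change $\lambda'$ slightly and use the continuity of (10). At $\theta^0$, the laws $Q_i$ allow no failures and $\theta\cdot y$ is read as $0$.

Now let $\theta\in\mathbb R^2$ and $s<s'<\Lambda_3$, so that $\phi_2(s')=\infty$. If $h_2(s')=-\infty$, then $\beta_2>0$ and $\theta_1-s'\ge\tau_R$. A long repair then gives $\theta\cdot y-c=\theta_1-\tau_R>s$.

Otherwise $-h_2(s')\ge\tau_S$, and hence $-h_2(s)>\tau_S$. Take the long service with

$$
Q_R(dr)\propto e^{(\theta_1-s)r}\,1_{\{r\le K\}}\,P_R(dr),\qquad \beta'=\beta_2e^{\theta_2}\,\mathrm E\big[e^{(\theta_1-s)R_2};R_2\le K\big].
$$

By (11),

$$
(1+\beta'\gamma')(\theta\cdot y-c-s)=\beta'-\beta_2-s-\tau_S .
$$

As $K\to\infty$, the right side tends to $-h_2(s)-\tau_S>0$. $\square$

*Proof of Theorem 1* For $\theta\in\mathbb R^2$, Lemmas 2–4 give (4). At $\theta^0$, it remains to obtain the lower bound $\Lambda_3(\theta^0)=-\beta_2-\tau_S$. The first call may be outgoing and run for time $T$ without failure, so

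$$
\mathcal R(T)\ge\frac{\alpha}{\lambda+\alpha}\,\mathrm P(S_2>T)\,e^{-\beta_2T},
$$

which is the required bound.

Since the limit (4) exists and is finite on $\mathbb R^2$, the function $\Lambda^*$ is a good rate function and the upper bound holds for closed sets (Dembo and Zeitouni 1998, Lemma 2.3.9 and Theorem 2.3.6(a)).

For the lower bound, let $\Gamma(y)$ be the infimum of $c$ over the convex combinations $(y,c)$ in Lemma 3. This function is convex and nonnegative, and $\Gamma^*\ge\Lambda$ by Lemma 4. Its lower semicontinuous hull therefore satisfies $\Gamma^{**}\le\Lambda^*$. A function and its lower semicontinuous hull have the same infimum over an open set $O$. Lemma 3 thus gives

$$
\liminf_{T\to\infty}T^{-1}\log\mathrm P(Y(T)/T\in O)\ge-\inf_O\Gamma\ge-\inf_O\Lambda^*.\qquad\square
$$

## 4 Performance and reliability analysis

In this section, we apply Theorem 1 to the usual reliability indices and show that its condition on $G$ cannot be weakened.

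### 4.1 Server availability and failure frequency

For $\sigma_1<1$, the formulas of Senthil Kumar et al. (2015) for exponential retrials can be written as

$$
(1-P_a,\ P_f)=\lambda\,\mathrm EY_1+\alpha\,\frac{1-\sigma_1}{1+\sigma_2}\,\mathrm EY_2,\qquad \mathrm EY_i=\beta_i\mu_{i,1}\,(\gamma_{i,1},1). \tag{15}
$$

**Corollary 1** *In the setting of Theorem 1, suppose that $\sigma_1<1$ and that $S_1$ and $R_1$ have a finite exponential moment. For $\theta$ near $0$,*

$$
\Lambda(\theta)=u+\lambda(\phi_1(u)-1),\qquad\text{where }u=u(\theta)\text{ solves }\ \alpha\phi_2(u)=\alpha+u. \tag{16}
$$

*The probability that $Y(T)/T$ lies outside a given neighborhood of $(1-P_a,P_f)$ decays exponentially, even if the mean retrial time is infinite.*

*Proof* The functions $\phi_i$ are smooth near $(u,\theta)=(0,0)$, so $u(\theta)$ is smooth with $u(0)=0$. The constraint in $\Lambda_1$ is $u\ge u(\theta)$. At the origin $\psi'=1-\sigma_1>0$, so convexity gives $\Lambda_1=\psi(u(\theta))$ for small $\theta$. Testing a fixed small negative $u$ in (3) shows that $\Lambda_2$ and $\Lambda_3$ stay below a negative constant near $\theta=0$. This proves (16).

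Differentiation gives $\nabla u(0)=\alpha\mathrm EY_2/(1+\sigma_2)$, so $\nabla\Lambda(0)$ equals (15). This is the only zero of the good rate function $\Lambda^*$. $\square$

### 4.2 Reliability function

**Corollary 2** *In the setting of Theorem 1, suppose that $\lambda\mu_{1,1}<1$. Then $T^{-1}\log\mathcal R(T)\to-\kappa$, where*

$$
\kappa=\min\Big\{\beta_2+\tau_S,\ \ \sup\big\{v+\lambda\big(1-\tilde S_1(\beta_1-v)\big):\ \alpha\tilde S_2(\beta_2-v)\le\alpha-v\big\}\Big\}. \tag{17}
$$

*Proof* At $\theta^0$ we have $\phi_i(u)=\tilde S_i(u+\beta_i)$. The function $\psi$ increases on $[-\beta_1,\infty)$, and $\phi_1\ge1$ on $(-\infty,-\beta_1]$. Hence $\Lambda_2\le\inf\psi\le\Lambda_1$. Now put $v=-u$ in $\Lambda_1$ and apply (4). $\square$

### 4.3 Arithmetic retrial times

**Theorem 2** *Let $G$ be any distribution on $\{d,2d,\dots\}$. Fix $\lambda$, $S_1$, $R_1$, $R_2$ and $\beta_1>\beta_2\ge0$, with $\sigma_1<1$ and $R_2$ satisfying (1). Let $S_2=d-1/\alpha$ be constant. As $\alpha\to\infty$,*

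$$
\limsup_{T\to\infty}\frac{-\log\mathcal R(T)}{T}\le\beta_2+O(\alpha^{-2/3}),\qquad\text{whereas}\qquad\kappa\to\beta_2+\lambda\big(1-\tilde S_1(\beta_1-\beta_2)\big)>\beta_2 .
$$

*Hence, for all large $\alpha$, the reliability function does not have the decay rate (17), and $Y(T)/T$ does not satisfy the large deviation principle with rate function $\Lambda^*$.*

*Proof* Here $\tau_S=\infty$. The constraint in (17) is $v\le v_2$, where $v_2\in[0,\beta_2]$ solves

$$
e^{-(\beta_2-v)(d-1/\alpha)}=1-v/\alpha .
$$

Thus $v_2\to\beta_2$. The function maximized in (17) increases for $v\le\beta_1$, which gives the limit of $\kappa$.

Let $\alpha$ be large, and put $\delta=\alpha^{-2/3}$, $N=\lceil T/d\rceil+1$ and $W_n=\sum_{k\le n}(\xi_k-1/\alpha)$. Let $U$ be the set of times within $2\delta$ of $d\mathbb Z$. Consider three independent events:

(i) no call arrives in $U\cap[0,T]$;

(ii) $|W_n|\le\delta$ for all $n\le N$;

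(iii) the first $N$ outgoing records contain no failure.

On (i), no scheduled time up to $T$ lies in $U$, because retrials preserve the arrival time modulo $d$. On (iii), and as long as no incoming call has been served, the idle periods are

$$
[\,nd+W_n,\ nd+W_{n+1}+1/\alpha\,],\qquad n=0,1,\dots,N-1.
$$

On (ii) these lie in $U$, and the $N$th outgoing call ends after $T$. So when all three events occur, no incoming call is served by time $T$, and $F(T)=0$.

Event (i) has probability $e^{-4\lambda\delta T/d+O(1)}$, and (iii) has probability at least $e^{-\beta_2T+O(1)}$.

For (ii), split the walk into stretches of $m=\lfloor(\alpha\delta)^2/48\rfloor$ steps. By Kolmogorov's inequality, the displacement within a stretch exceeds $\delta/2$ with probability at most $4m/(\alpha\delta)^2\le1/12$. By the central limit theorem, the total increment of a stretch has either prescribed sign with probability at least $1/3$. From any point of $[-\delta/2,\delta/2]$, the walk therefore stays in $[-\delta,\delta]$ and ends the stretch in $[-\delta/2,\delta/2]$ with probability at least $1/4$. So (ii) has probability at least $4^{-\lceil N/m\rceil}$, and

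$$
\limsup_{T\to\infty}\frac{-\log\mathcal R(T)}T\le\beta_2+\frac{4\lambda\delta}d+\frac{\log4}{md}=\beta_2+O(\alpha^{-2/3}).
$$

For the last assertion, let $\theta=(-t,-t)$ with $t\to\infty$. Then $h_i(u)\to u+\beta_i$ for each $u$. For fixed $u$ and $\eta>0$, it follows that $\phi_i(u+\eta)\le\tilde S_i(u+\beta_i)$ for large $t$. Using this in each infimum in (3) gives $\limsup_t\Lambda(\theta)\le\Lambda(\theta^0)=-\kappa$, and so $\Lambda^*(0,0)\ge\kappa$. The upper bound for the closed set $\{(0,0)\}$ would then force $\mathcal R(T)\le e^{-\kappa T+o(T)}$, which is false for large $\alpha$. $\square$

By Theorems 1 and 2, a retrial distribution yields the rate function $\Lambda^*$ for all system parameters satisfying (1) if and only if it is non-arithmetic.

## 5 Numerical examples and discussions

We evaluate the formulas in three cases. In each, $\lambda=1.2$, $\beta_1=0.4$, and $S_1$ and $R_1$ are exponential with mean $0.5$, so that $\sigma_1=0.72$. We write $\mu_i=1/\mu_{i,1}$. The first two examples hold for every non-arithmetic $G$.

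*Time to first failure.* Let $S_2$ be exponential. Then (17) becomes

$$
\kappa=\min\Big\{\mu_2+\beta_2,\ v+\frac{\lambda(\beta_1-v)}{\mu_1+\beta_1-v}\Big\},\qquad v=\min\big\{v_2,\ \beta_1+\mu_1-\sqrt{\lambda\mu_1}\big\},
$$

where $v_2$ is the smaller root of $v^2-(\alpha+\mu_2+\beta_2)v+\alpha\beta_2=0$. For $\alpha=0.4$, $\mu_{2,1}=0.1$ and $\beta_2=0.5$, this gives $v_2\approx0.0184$ and $\kappa\approx0.2107$.

*Interval availability.* Let $S_2$ be exponential and $\beta_2=0$, and take $\theta=(\theta_1,0)$ with $\theta_1\le0$. The constraint in $\Lambda_1$ is then $u\ge0$. The function $h_1$ vanishes at some $u_1\in[\theta_1,0]$, and $\psi'\ge1-\sigma_1>0$ on $[u_1,\infty)$. Hence $\Lambda_2\le\psi(u_1)\le\psi(0)=\Lambda_1$, and

$$
\Lambda(\theta_1,0)=\max\Big\{\frac{a\theta_1}{b-\theta_1},\,-\mu_2\Big\},\qquad a=\frac{\lambda\beta_1}{\mu_1+\beta_1},\quad b=\frac{\mu_1}{\gamma_{1,1}(\mu_1+\beta_1)} .
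$$

Put $x_0=[(a-\mu_2)^+]^2/(ab)$. For $0<x\le a/b=1-P_a$, the Legendre transform gives

$$
\lim_{T\to\infty}\frac{-\log\mathrm P(D(T)\le xT)}{T}=
\begin{cases}
\big(\sqrt a-\sqrt{bx}\big)^2,&x\ge x_0,\\[4pt]
\mu_2\Big(1-\dfrac{bx}{a-\mu_2}\Big),&x<x_0 .
\end{cases}
$$

With the values above, $a=0.2$, $b=5/3$ and $P_a=0.88$. The exponents are as follows.

| Interval availability at least | 0.94 | 0.97 | 0.99 |
|---|---|---|---|
| Short outgoing calls, $\mu_{2,1}=0.1$ | 0.0172 | 0.0500 | 0.1012 |
| Long outgoing calls, $\mu_{2,1}=10$ | 0.0172 | 0.0500 | 0.0833 |

For long outgoing calls, $\Lambda$ has a corner and the exponent is linear above availability $0.97$. It is attained by letting one outgoing call occupy a positive fraction of the period. Lefevere et al. (2011) found linear pieces of similar origin for renewal processes.

*Constant retrial times.* Let $\beta_2=0$ and $S_2=d-1/\alpha$. If customers retry exactly every $d$ time units, Theorem 2 shows that the decay rate of $\mathcal R(T)$ is $O(\alpha^{-2/3})$. If an independent uniform delay on $[0,\eta]$ is added to each retrial time, Corollary 2 gives the rate $0.2$, for every $\alpha>1/d$ and however small $\eta>0$ is. An arbitrarily small jitter in an automatic redialer can thus change the reliability exponent by an arbitrarily large factor.

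## 6 Conclusion

For an initially empty system satisfying (1), we have obtained the joint large deviation principle for downtime and failures, together with the decay rate of the reliability function. Both are the same for all non-arithmetic retrial distributions, whatever their tails. Every arithmetic distribution violates the formulas for suitable parameters.

For arithmetic distributions we have proved only a bound, and their exact rate function remains open. Other natural problems are the prefactor of $\mathcal R(T)$, where the retrial distribution should reappear, and the corresponding results for a stationary start or for several servers.

## References

Artalejo JR, Phung-Duc T (2013) Single server retrial queues with two way communication. Appl Math Model 37:1811–1822

Choquet G, Deny J (1960) Sur l'équation de convolution $\mu=\mu*\sigma$. C R Acad Sci Paris 250:799–801

Dembo A, Zeitouni O (1998) Large deviations techniques and applications, 2nd edn. Springer, New York

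Glynn PW, Whitt W (1994) Large deviations behavior of counting processes and their inverses. Queueing Syst 17:107–128

Gómez-Corral A (1999) Stochastic analysis of a single server retrial queue with general retrial times. Naval Res Logist 46:561–581

Kulkarni VG, Choi BD (1990) Retrial queues with server subject to breakdowns and repairs. Queueing Syst 7:191–208

Lefevere R, Mariani M, Zambotti L (2011) Large deviations for renewal processes. Stoch Process Appl 121:2243–2271

Liang HM, Kulkarni VG (1993) Stability condition for a single-server retrial queue. Adv Appl Probab 25:690–701

Phung-Duc T (2019) Retrial queueing models: a survey on theory and applications. arXiv:1906.09560

Senthil Kumar M, Dadlani A, Kim K (2015) Performance analysis of an unreliable $M/G/1$ retrial queue with two-way communication. arXiv:1512.08609

Takács L (1957) On certain sojourn time problems in the theory of stochastic processes. Acta Math Acad Sci Hungar 8:169–191

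Wang J, Cao J, Li Q (2001) Reliability analysis of the retrial queue with server breakdowns and repairs. Queueing Syst 38:363–380

Yang T, Posner MJM, Templeton JGC, Li H (1994) An approximation method for the $M/G/1$ retrial queue with general retrial times. Eur J Oper Res 76:552–562

Zamparo M (2023) Large deviation principles for renewal–reward processes. Stoch Process Appl 156:226–245
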